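\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfI}{\mathsf{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Optimal Bayesian Estimators under Gaussian Noise Need Not Determine the Prior, Even for $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random vector $X\in\bbR^n$ is to be estimated from $Y=X+Z$, with $Z$ standard normal, under the loss $\|\cdot\|_k^p$. For $p=k=2$, Tweedie's formula recovers the prior from the optimal estimator. This paper shows that, when $n\ge2$, recovery is impossible for every $p\ne k$: infinitely many priors have exactly the same optimal estimator. For the Euclidean norm with $n\ge2$, the estimator therefore determines the prior if and only if $p=2$. In particular, the posterior spatial median does not determine the prior, even among smooth and strongly log-concave densities. Recovery also fails for $p=k$, and for $n=1$, whenever $p<2$ is close enough to $2$, although for these losses a linear positive definite estimator is known to force a Gaussian prior.
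\end{abstract}

\section{Introduction}

Let $X\in\bbR^n$ have prior $P_X$, and let
\begin{equation}
Y=X+Z,
\end{equation}
where $Z$ is a standard normal vector independent of $X$. For $1\le p,k<\infty$, the optimal Bayesian estimator under the loss $\ell_{p,k}(x)=\|x\|_k^p$ is
\begin{equation}\label{eq:est}
f_{p,k}(y)=\arg\min_{t\in\bbR^n}\bbE\left[\|X-t\|_k^p\mid Y=y\right].
\end{equation}
The choice $p=k=2$ gives the conditional mean, and $p=1$, $k=2$ gives the spatial median of the posterior \cite{small}. We ask whether the function $f_{p,k}$ determines $P_X$.

For the conditional mean it does. Tweedie's formula \cite{robbins,efron} reads
\begin{equation}\label{eq:tweedie}
f_{2,2}(y)=y+\nabla\log f_Y(y),
\end{equation}
so the estimator gives the density $f_Y$ of $Y$, and deconvolution gives $P_X$. The classical fact that a linear conditional mean forces a Gaussian prior is one instance of this identifiability.

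Barnes, Dytso, Liu and Poor \cite{scalar,multi} proved that this instance persists for $1\le p=k\le2$ and breaks down for $p>2$. Their results suggest that the estimator might determine the prior throughout the range $p\le2$. We show that this is false.

\subsection{Past Work}

Most earlier results concern linear estimators. Under squared error, linearity characterizes the conjugate priors of an exponential family \cite{dy}. Conditions for linearity with general additive noise and even $p$ are given in \cite{akyol}. For Gaussian noise and $1\le p\le2$, only a Gaussian prior has a linear estimator when $n=1$ \cite{scalar}. The same holds for linear positive definite estimators in any dimension when $k=p$ \cite{multi}. Stability versions for the scalar mean and median appear in \cite{stability}. Nonlinear estimators are considered in \cite{poisson}, which constructs priors with prescribed conditional medians under Poisson noise.

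The closest negative result is \cite[Thm.~12 and App.~D]{scalar}, restated in \cite{multi}. For $n=1$, $p>2$ and $0<a<1$, there is a frequency $\xi\ne0$ such that all the densities
\begin{equation}\label{eq:cos}
f_X(x)\propto \rme^{-\frac{1-a}{2a}x^2}\left(1+\rho\cos\left(\xi x/\sqrt a+\theta\right)\right),\qquad |\rho|\le1,\ \theta\in\bbR,
\end{equation}
induce the estimator $ay$. This frequency is a real zero of a Fourier transform attached to the loss. For $p\le2$ no such frequency exists.

From \cite{scalar,multi} we take two ideas: factoring a Gaussian out of the prior, and modulating it periodically. Our construction also uses conformal welding \cite{lehto}, the invariance of the form $\int\overline F\,\rmd F$ under changes of variable \cite{nag}, and a conjugation of the kind used in Riemann--Hilbert asymptotics \cite{deift}. The versions needed here are proved below.

\subsection{Contributions and Outline}

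Section~\ref{sec:prelim} reduces the problem to a scalar equation and collects the tools for solving it. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. It answers the question for all $n\ge2$ and $p\ne k$, and hence for every loss $\ell_{p,k}$ that is not a sum over coordinates. It also covers the coordinatewise losses with $p$ slightly below $2$. Both statements rest on Theorem~\ref{thm:scalar}, which shows that a small algebraic singularity in a nearly quadratic loss destroys identifiability.

\subsection{Notation}

Write $e_\xi(t)=\rme^{i\xi t}$. For $\alpha\in\bbR$, the space $L^2_\alpha$ consists of the functions $F=\sum_{\xi\in\alpha+\bbZ}F_\xi e_\xi$ with
\[
\|F\|^2=\sum_\xi|F_\xi|^2=\langle|F|^2\rangle<\infty,
\]
where $\langle\cdot\rangle$ is the average over $[0,2\pi]$. The frequencies of $F$ are the $\xi$ with $F_\xi\ne0$. The projection onto frequencies in a set $I$ is $\Pi_I$, and $\Pi_+$, $\Pi_-$ project onto the strictly positive and strictly negative frequencies. We put $D=-i\,\rmd/\rmd t$, so that $De_\xi=\xi e_\xi$.

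An odd real function is \emph{regular on} $\Sigma_h=\{u:\re u\ge0,\ |\im u|\le h\}$ if its restriction to $[0,\infty)$ has a continuous extension to $\Sigma_h$ that is holomorphic in the interior. Values at complex points refer to this extension. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{A Scalar Optimality Condition}

A \emph{score} is a continuous odd function $\psi:\bbR\to\bbR$ of polynomial growth that is positive on $(0,\infty)$. Given a variance $\nu\in[\frac12,\frac32]$ and a bounded function $w$, define
\begin{equation}\label{eq:Psi}
\Psi_w(t,\gamma)=\int\psi(u)\,\rme^{-u^2/(2\nu)-u\gamma/\nu}\,w(t+u)\,\rmd u .
\end{equation}
If $w>0$, then $\partial_\gamma\Psi_w<0$, because $u\psi(u)>0$ for $u\neq0$.

We call $\psi$ \emph{ambiguous} if, for some $\nu$, there are smooth periodic functions $w$ (real) and $\sigma$ (complex) and a real function $\tilde G$ such that $w,\re\sigma,\im\sigma$ are linearly independent, $\|w-1\|_{C^2}<1/100$, and
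\begin{equation}\label{eq:amb}
\Psi_w(t,\tilde G(t))=\Psi_\sigma(t,\tilde G(t))=0\qquad\text{for all }t\in\bbR.
\end{equation}

\begin{prop}\label{prop:reduce}
Let $\sfM$ be an invertible $n\times n$ matrix with $\sfM^T\sfM\preceq\frac12\sfI$, such that $\|\sfM(u,x')\|_k$ is even in $x'\in\bbR^{n-1}$. Put
\[
\bar\ell(u)=\bbE\|\sfM(u,W)\|_k^p,\qquad W\sim\mathcal N(0,\sfI_{n-1}).
\]
Suppose that, for some $s\in(0,1]$, a positive multiple of $u\mapsto\bar\ell\,'(su)$ is an ambiguous score. Then there is a two-parameter family of distinct, smooth, positive, strongly log-concave prior densities on $\bbR^n$ for which the minimizer in \eqref{eq:est} is unique and is the same function of $y$.
\end{prop}

\begin{proof}
For small $z\in\mathbb C$ put $w_z=w+\re(z\sigma)$. These functions are positive, no two are proportional, and $\|w_z-1\|_{C^2}<1/100$. Let $X=\sfM(sS,S')$, where $(S,S')\in\bbR\times\bbR^{n-1}$ has density proportional to
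\[
w_z(x)\exp\left(-\frac{x^2}{2\nu}-\frac{\|x'\|_2^2}{2}+\frac{\|\sfM(sx,x')\|_2^2}{2}\right).
\]
The Hessian of the exponent is at most $-\frac16\sfI$, and $(\log w_z)''\le1/99$. The prior is therefore strongly log-concave.

Write $\sfM^Ty=(\bar y/(\nu s),y')$. Given $Y=y$, the variables $S$ and $S'$ are independent, $S'\sim\mathcal N(y',\sfI)$, and $S$ has density proportional to $\rme^{-(x-\bar y)^2/(2\nu)}w_z(x)$.

The posterior risk is coercive. It is also strictly convex: for two distinct actions, the midpoint inequality for the loss is strict when $X$ is near their midpoint, and this event has positive probability. Thus the minimizer is unique. By symmetry it has the form $\sfM(st,y')$, where $t$ is characterized by $\bbE[\psi(S-t)\mid Y=y]=0$, that is, by $\Psi_{w_z}(t,t-\bar y)=0$. By \eqref{eq:amb} and strict monotonicity in $\gamma$, this is equivalent to $t-\bar y=\tilde G(t)$, which does not involve $z$.
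\end{proof}

\subsection{The Condition in the Frequency Domain}

For an odd function $\chi$ of polynomial growth, define the odd entire function
\[
K_\chi(\zeta)=-ic_\nu\int\chi(u)\,\rme^{-u^2/(2\nu)+i\zeta u}\,\rmd u,\qquad c_\nu=(2\pi\nu^3)^{-1/2}.
\]
We write $K=K_\psi$. The linear score $\chi(u)=u$ gives $K_0(\zeta)=\zeta\rme^{-\nu\zeta^2/2}$. If $\sum|\sigma_\xi|<\infty$, then
\begin{equation}\label{eq:freq}
\Psi_\sigma(t,\gamma)=\frac{i}{c_\nu}\sum_\xi\sigma_\xi\,K(\xi+i\gamma/\nu)\,e_\xi(t).
\end{equation}

\begin{lem}\label{lem:contour}
Let $\chi$ be regular on $\Sigma_h$, with $|\chi(u)|\le M(1+|u|)^{C_0}$ there. For $|\im\zeta|\le1$,
\[
K_\chi(\zeta)=2c_\nu\int_0^h\re\chi(iv)\,\rme^{v^2/(2\nu)-\zeta v}\,\rmd v+O\left(M(1+h)^{C_0}\rme^{h^2/(2\nu)-h\re\zeta}\right),
\]
where the implied constant depends only on $C_0$.
\end{lem}

\begin{proof}
On the left half-strip use the extension $-\chi(-u)$. Move both halves of the real axis up to height $h$. The two vertical segments give the displayed integral, because $\chi(iv)+\chi(-iv)=2\re\chi(iv)$. The horizontal parts give the error term.
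\end{proof}

\subsection{Welding and Other Ancillary Results}

\begin{lem}\label{lem:weight}
Let $\omega>0$, and let $\varphi\in L^2_0$ be real with $\sum_j|j\varphi_j|\le\omega/4$. If the frequencies of $F\in L^2_\alpha$ are at least $\omega/2$, then
\[
\|\rme^\varphi D^{-1}F\|\le(4/\omega)\|\rme^\varphi F\|.
\]
\end{lem}

\begin{proof}
Put $\Phi=\varphi_0+2\Pi_+\varphi$, so that $\re\Phi=\varphi$ and $|\Phi'|\le\omega/4$. The frequencies of $E=\rme^\Phi D^{-1}F$ are at least $\omega/2$. Hence $\frac\omega2\|E\|\le\|DE\|\le\|\rme^\varphi F\|+\frac\omega4\|E\|$.
\end{proof}

\begin{lem}\label{lem:op}
Let $A_\xi$, $\xi\in\alpha+\bbZ$, be holomorphic functions bounded by $M$ on $|z|\le r_0$. For a smooth $2\pi$-periodic function $\gamma$ with $|\gamma|\le r_0/4$, define an operator on $L^2_\alpha$ by $A[\gamma]e_\xi=A_\xi(\gamma(\cdot))e_\xi$. Then
\[
\|A[\gamma]\|\le2M,\qquad\|A[\gamma]-A[\tilde\gamma]\|\le4M\|\gamma-\tilde\gamma\|_\infty/r_0 .
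\]
If $M<1/2$, $U\in L^2_\alpha$, and $U+A[\gamma]U$ is smooth, then $U$ is smooth.
\end{lem}

\begin{proof}
Taylor expansion gives $A[\gamma]=\sum_{j\ge0}\gamma^jA^{(j)}$, where $A^{(j)}$ is a Fourier multiplier of norm at most $Mr_0^{-j}$. This proves both bounds. Give the Sobolev space of order $J$ the norm $\sum_{j\le J}\eta^j\|D^jU\|$. By the Leibniz rule, multiplication by $\gamma$ has norm at most $r_0/2$ on this space if $\eta$ is small. The Neumann series for $(1+A[\gamma])^{-1}$ thus converges in $L^2_\alpha$ and in every Sobolev space.
\end{proof}

For small $\delta\ge0$ and $\nu\in[\frac12,\frac32]$, define
\begin{equation}\label{eq:mgf}
m(y)=1+\frac\delta\nu(2\sin y+\sin2y),\qquad g=\nu\frac{m'}{m},\qquad f(y)=y+g(y).
\end{equation}
The function $g$ is holomorphic and $O(\delta)$ on $|\im y|\le3$. Solving $G(t)=g(t-G(t))$ by contraction gives $f^{-1}(t)=t-G(t)$, where $G$ is periodic, holomorphic and equal to $g+O(\delta^2)$ on $|\im t|\le2$. Composition with $f$ or $f^{-1}$ has norm $1+O(\delta)$ on every $L^2_\alpha$. For $F\in L^2_0$ put $[F]=\sum_j(1+j^2)|F_j|$.

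\begin{lem}\label{lem:weld}
If $U,V\in L^2_0$ have nonnegative and nonpositive frequencies, respectively, then
\begin{equation}\label{eq:orth}
[\Pi_-(U\circ f)]\le C\delta\|U\|,\qquad[\Pi_+(V\circ f^{-1})]\le C\delta\|V\| .
\end{equation}
Moreover, there are $a,b\in L^2_0$ with $a=\Pi_+a$, $b=\Pi_-b$ and $[a]+[b]\le C\delta$, and a number $\beta$ depending continuously on $(\nu,\delta)$, such that
\begin{gather}
f(y)+a(f(y))+\beta=y+b(y),\label{eq:weld}\\
|\beta|\le C\delta^2,\qquad\re\beta=\delta^3+O(\delta^4).\label{eq:twist}
\end{gather}
\end{lem}

\begin{proof}
For $j\ge0$ and $l\ge1$, the coefficient of $e_{-l}$ in $e_j\circ f$ is $\langle(\rme^{ijg}-1)e_{j+l}\rangle$. Moving the integral to $\im y=1$ bounds it by $C\delta\rme^{-j/2-l}$. This proves the first bound in \eqref{eq:orth}. The second follows in the same way on $\im t=-1$.

By \eqref{eq:orth}, the system
\[
a=\Pi_+(b\circ f^{-1}-G),\qquad b=\Pi_-(a\circ f+g)
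\]
can be solved by contraction in $L^2_0$, continuously in the parameters. The solution satisfies $[a]+[b]\le C\delta$ and $[a+g_+]\le C\delta^2$, where $g_\pm=\Pi_\pm g$.

Let $\Delta=b-g-a\circ f$. Then $\Delta$ has no negative frequencies, and $\Delta\circ f^{-1}$ has no positive frequencies. The quantity $\sum_jj|\Delta_j|^2=-i\langle\overline\Delta\Delta'\rangle$ is unchanged by composition with $f^{-1}$, so it is both nonnegative and nonpositive. Therefore $\Delta$ is a constant $\beta$, which is \eqref{eq:weld}.

Since $\langle g\rangle=\langle gg'\rangle=\langle a\rangle=\langle b\rangle=0$, we have $\beta=\langle\Delta f'\rangle=\langle bg'\rangle=\langle bg_+'\rangle$. Taylor's formula gives $a\circ f=a-gg_+'+O(\delta^3)$, and so $b=g_--\Pi_-(g_-g_+')+O(\delta^3)$ in $L^2_0$. Thus
\[
\beta=\langle g_-g_+'\rangle-\langle g_-(g_+')^2\rangle+O(\delta^4).
\]
The first term is $i\sum_{j>0}j|g_j|^2$, which is purely imaginary and $O(\delta^2)$. Since $g_+=\delta(e_1+e_2)+O(\delta^2)$ in the norm $[\cdot]$, we have $\langle g_-(g_+')^2\rangle=-\delta^3+O(\delta^4)$.
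\end{proof}

We will also use the Poincar\'e--Miranda theorem \cite{kulpa}: two continuous real functions on a rectangle have a common zero if the first is negative on the left side and positive on the right side, while the second is negative on the bottom and positive on the top.

\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
There is an absolute constant $p_0\in(1,2)$ with the following property. Let $1\le p,k<\infty$, and assume that either
\begin{enumerate}
\item[(i)] $n\ge2$ and $p\ne k$, or
\item[(ii)] $n\ge1$, $p>p_0$ and $p\ne2$.
\end{enumerate}
Then there is a two-parameter family of distinct priors on $\bbR^n$ for which $f_{p,k}(y)$ is unique and takes the same value, for every $y\in\bbR^n$.

If $p\le2$ and either $k\in\{2,p\}$ or $n\le2$, these priors have smooth, positive, strongly log-concave densities on $\bbR^n$. In the other cases they have such densities on a coordinate line or plane.
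\end{thm}

Together with \eqref{eq:tweedie}, the theorem shows that for $n\ge2$ and $k=2$ \emph{the optimal estimator determines the prior if and only if $p=2$}. The range $p>2$ is included for completeness and follows from \eqref{eq:cos}. We do not compute $p_0$, and we make no claim for the coordinatewise losses ($k=p$ or $n=1$) with $p\le p_0$.

Theorem~\ref{thm:main} will be deduced from a statement about general scores.

\begin{thm}\label{thm:scalar}
For every $C_0>1$ there is an $\epsilon_0>0$ such that the following holds. Let $\epsilon$ be real with $0<|\epsilon|<\epsilon_0$, and put $R=\log(1/|\epsilon|)$. Let $\psi$ be a score that is regular on $\Sigma_R$ and satisfies
\begin{align}
|\psi(u)-u|&\le C_0|\epsilon|^{1/C_0}(1+|u|)^{C_0},&&u\in\Sigma_R,\label{eq:A}\\
\re\psi(iv)&=\epsilon\,v^{r-1}\rho(v),&&0<v\le R,\label{eq:B}
\end{align}
where $1<r\le C_0$, and $\rho$ is holomorphic on $|v|\le R$ with $|\rho|\le C_0$ and $\rho(0)=1$. Then $\psi$ is ambiguous.
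\end{thm}

The idea is as follows. Below a frequency $\omega\approx\sqrt{2R}$, the linear part of $\psi$ dominates \eqref{eq:freq} and samples $\sigma$ at the observation $y$. Above $\omega$, the singularity of $\psi$ dominates and samples $\sigma$ at the estimate $t\approx f(y)$. At frequency $\omega$ the two contributions can be given equal size. When $\epsilon>0$ and the prior is Gaussian, they then add. A nonlinear $f$ rotates one against the other by the angle $\omega\re\beta$, and we choose the prior so that they cancel exactly.

Sections~\ref{sec:par}--\ref{sec:exact} prove Theorem~\ref{thm:scalar}. There, constants depend only on $C_0$, and asymptotic notation refers to $\epsilon\to0$, uniformly in all other quantities. Sections~\ref{sec:loss} and~\ref{sec:end} prove Theorem~\ref{thm:main}.

\subsection{The Parameters and the First Solution}\label{sec:par}

Fix $\omega\in\bbZ+\frac14$ with $|\omega-\sqrt{2R}|\le1$, and let $\Lambda=\omega+\bbZ$. Every $\xi\in\Lambda\setminus\{\omega\}$ satisfies
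\begin{equation}\label{eq:gap}
|\xi|\ge\tfrac14,\qquad\big||\xi|-\omega\big|\ge\tfrac12 .
\end{equation}
The free parameters $(\tau,\delta)$ range over the rectangle
\begin{equation}\label{eq:rect}
|\tau|\le\omega^{7/8},\qquad0\le\delta\le\omega^{-1/4}.
\end{equation}
Set $\nu=2(R+\tau)/\omega^2$. Then $\nu=1+O(1/\omega)$ and
\begin{equation}\label{eq:eps}
|\epsilon|=\rme^{\tau-\nu\omega^2/2}.
\end{equation}
Let
\[
w(x)=1+\frac\delta\nu\left(2\rme^{\nu/2}\sin x+\rme^{2\nu}\sin2x\right).
\]
Its convolution with $\mathcal N(0,\nu)$ is the function $m$ in \eqref{eq:mgf}. Hence $f(y)$ is the mean of the density proportional to $\rme^{-(x-y)^2/(2\nu)}w(x)$. In other words, for the linear score, $\Psi_w(t,\cdot)$ vanishes at $G(t)$.

For $|\gamma|\le1$, the linear score has $\partial_\gamma\Psi_w\le-c$, and replacing it by $\psi$ changes $\Psi_w$ by $O(|\epsilon|^{1/C_0})$. So for the score $\psi$ there is a unique $\tilde G(t)$ with
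\begin{equation}\label{eq:Gt}
\Psi_w(t,\tilde G(t))=0,\qquad\text{and}\qquad\|\tilde G-G\|_\infty\le\rme^{-c\omega^2}.
\end{equation}
By the implicit function theorem, $\tilde G$ is smooth, $2\pi$-periodic and continuous in $(\tau,\delta)$. It remains to find $\sigma$.

\subsection{$K$ Has Two Regimes}

Put $\kappa=2c_\nu\Gamma(r)\epsilon$ and, for $\xi\in\Lambda$,
\[
N_\xi=\begin{cases}K_0(\xi),&|\xi|\le\omega,\\ \kappa\sign(\xi)|\xi|^{-r},&|\xi|>\omega.\end{cases}
\]
By \eqref{eq:eps}, the ratio of the two expressions at $\xi=\omega$ is
\begin{equation}\label{eq:lambda}
\lambda=\frac{\kappa\omega^{-r}}{K_0(\omega)}=\sign(\epsilon)\,\rme^{\tau+O(\log\omega)}.
\end{equation}

\begin{lem}\label{lem:symbol}
There is a function $Q(x,z)$, holomorphic for $|x|\le8/\omega$, $|z|\le1$, with real Taylor coefficients and continuous in $\tau$, such that $Q(0,z)=1$, $|Q-1|\le C/\omega$, and, for $\xi\in\Lambda$ and $|z|\le\omega^{-1/8}$,
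\begin{equation}\label{eq:symbol}
\frac{K(\xi+z)}{N_\xi}=O(\rme^{-c\omega})+\begin{cases}K_0(\xi+z)/K_0(\xi),&|\xi|<\omega,\\ K_0(\omega+z)/K_0(\omega)+\lambda Q(1/\omega,z),&\xi=\omega,\\ Q(1/|\xi|,\sign(\xi)z),&|\xi|>\omega.\end{cases}
\end{equation}
Each expression on the right is bounded by $\rme^{o(\omega)}$.
\end{lem}

\begin{proof}
Since $K$ is odd, we may replace $\xi$ by $|\xi|$ and use only \eqref{eq:gap}. Apply Lemma~\ref{lem:contour} to $\psi(u)-u$, with $h=\nu\min(\xi,\omega)\le R$. This gives
\begin{equation}\label{eq:split}
(K-K_0)(\xi+z)=2c_\nu\epsilon\int_0^hv^{r-1}\tilde\rho(v)\rme^{-(\xi+z)v}\,\rmd v+O\left(\rme^{-c\omega^2}\rme^{h^2/(2\nu)-h\xi}\right),
\end{equation}
where $\tilde\rho(v)=\rho(v)\rme^{v^2/(2\nu)}$. On $[0,h]$ we have $|\tilde\rho(v)|\le C\rme^{\xi v/2}$.

Suppose that $\xi\le\omega-\frac12$. The error in \eqref{eq:split} is $O(\rme^{-c\omega^2}K_0(\xi))$. The integral term is at most $|\epsilon|\rme^{o(\omega)}$, whereas $K_0(\xi)\ge|\epsilon|\rme^{\omega/2-o(\omega)}$ by \eqref{eq:eps}. This proves the first case.

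Suppose that $\xi\ge\omega$. Now $\rme^{h^2/(2\nu)-h\xi}=|\epsilon|\rme^{-\tau-\nu\omega(\xi-\omega)}$, so the error in \eqref{eq:split} is $O(\rme^{-c\omega}|\epsilon|\xi^{-r})$. Write $\tilde\rho(v)=\sum_j\rho_jv^j$. The coefficients are real, $\rho_0=1$, and $|\rho_j|\le C2^{-j}$. With $J=\lfloor\omega/20\rfloor$, for all $v>0$,
\[
\Big|\tilde\rho(v)1_{\{v\le h\}}-\sum_{j\le J}\rho_jv^j\Big|\le Cv^{J+1}\rme^{\xi v/2}.
\]
Replacing $\tilde\rho$ by this polynomial, and integrating over $(0,\infty)$, changes the integral in \eqref{eq:split} by at most
\[
C\int_0^\infty v^{r+J}\rme^{-\xi v/3}\,\rmd v\le C\xi^{-r}\left(\frac{3(r+J)}{\omega}\right)^{J+1}\le C\xi^{-r}2^{-J}.
\]
The new integral equals $\Gamma(r)\xi^{-r}Q(1/\xi,z)$, where
\[
Q(x,z)=\sum_{j\le J}\rho_j\frac{\Gamma(r+j)}{\Gamma(r)}\,\frac{x^j}{(1+xz)^{r+j}}.
\]
For $1\le j\le J$ we have $\Gamma(r+j)/\Gamma(r)\le r(\omega/10)^{j-1}$. Also $|x/(1+xz)|\le10/\omega$ on the stated domain. Hence $|Q-1|\le C/\omega$. Since $|\lambda|\le\rme^{o(\omega)}$, the second case follows.

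If $\xi\ge\omega+\frac12$, then $(\xi^2-\omega^2)/2\ge(\xi+\omega)/4$. By \eqref{eq:eps}, $K_0(\xi+z)=O(\rme^{-c\omega}|\epsilon|\xi^{-r})$, which gives the third case. The final bound follows from
\begin{equation}\label{eq:ratio}
K_0(\xi+z)/K_0(\xi)=(1+z/\xi)\,\rme^{-\nu\xi z-\nu z^2/2}.
\end{equation}
\end{proof}

Substituting $z=iG(t)/\nu$ in the two regimes defines two operators, which we use on both $L^2_\omega$ and $L^2_{-\omega}$. By \eqref{eq:ratio}, the low-frequency operator $e_\xi\mapsto K_0(\xi+iG/\nu)e_\xi/K_0(\xi)$ is
\begin{equation}\label{eq:L}
LV=\left(\rme^{g^2/(2\nu)}\left(V+i\nu^{-1}gD^{-1}V\right)\right)\circ f^{-1}.
\end{equation}
This formula makes sense on all frequencies. Since $\|D^{-1}\|\le4$, the operator $L$ is invertible and $\|L^{\pm1}\|\le2$. The high-frequency operator is
\[
He_\xi=Q\left(1/|\xi|,\,i\sign(\xi)G/\nu\right)e_\xi,\qquad|\xi|\ge\omega .
\]
Both operators commute with complex conjugation. On frequencies $\xi\ge\omega$, expanding $Q$ in its first variable gives
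\begin{equation}\label{eq:H}
H=1+\sum_{j\ge1}q_j(t)D^{-j},\qquad\|q_j\|_\infty\le\frac C\omega\left(\frac\omega8\right)^j.
\end{equation}

\subsection{The Two Regimes Are Coupled by $\rme^{i\omega\beta}$}

\begin{prop}\label{prop:key}
Let $V,U\in L^2_\omega$ have frequencies in $\{|\xi|\le\omega\}$ and $\{|\xi|\ge\omega\}$, respectively, and let $F=LV+HU$. With $\alpha=\omega$,
\begin{align}
\|U\|+\|V\|&\le\rme^{o(\omega)}\left(|V_\alpha|+\|F\|\right),\label{eq:key1}\\
\left|U_\alpha+\rme^{i\alpha\beta}V_\alpha\right|&\le o(1)\left|\rme^{i\alpha\beta}V_\alpha\right|+\rme^{o(\omega)}\|F\|.\label{eq:key2}
\end{align}
\end{prop}

\begin{proof}
\emph{Step 1: positive frequencies.} We first prove \eqref{eq:key1} and \eqref{eq:key2} when $\alpha\in\{\omega,\omega+\frac12\}$ and $V,U\in L^2_\alpha$ have frequencies in $[\omega/2,\alpha]$ and $[\alpha,\infty)$, respectively. With $a,b,\beta$ from Lemma~\ref{lem:weld}, put
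\[
\tilde U(t)=\rme^{-i\alpha(t+a(t))}U(t),\qquad\tilde V(y)=\rme^{-i\alpha(y+b(y)-\beta)}V(y).
\]
Both functions belong to $L^2_0$. The first has nonnegative frequencies and mean $\tilde U_0=U_\alpha$. The second has nonpositive frequencies and mean $\tilde V_0=\rme^{i\alpha\beta}V_\alpha$.

Since $\omega\delta=o(\omega)$, the two exponential factors and their reciprocals are bounded by $\rme^{o(\omega)}$. Their moduli are also admissible weights in Lemma~\ref{lem:weight}. Apply that lemma to each power of $D^{-1}$ in \eqref{eq:H} and \eqref{eq:L}, and use \eqref{eq:weld}. We obtain
\begin{align*}
\|\rme^{-i\alpha(t+a)}HU-\tilde U\|&\le(C/\omega)\|\tilde U\|,\\
\|\rme^{-i\alpha(t+a)}LV-\tilde V\circ f^{-1}\|&\le C\delta\|\tilde V\|.
\end{align*}
Let $E=C(\delta+1/\omega)(\|\tilde U\|+\|\tilde V\|)+\rme^{o(\omega)}\|F\|$. Then $\|\tilde U+\tilde V\circ f^{-1}\|\le E$.

Applying $\Pi_+$ and \eqref{eq:orth} gives $\|\tilde U-\tilde U_0\|\le CE$. Composing with $f$ and applying $\Pi_-$ gives $\|\tilde V-\tilde V_0\|\le CE$. Consequently,
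\[
|\tilde U_0+\tilde V_0|\le CE,\qquad\|\tilde U\|+\|\tilde V\|\le2|\tilde V_0|+CE .
\]
Since $\delta+1/\omega\to0$, the second inequality yields $\|\tilde U\|+\|\tilde V\|\le3|\tilde V_0|+\rme^{o(\omega)}\|F\|$. This proves \eqref{eq:key1}, and the first inequality then proves \eqref{eq:key2}.

\emph{Step 2: separating the two signs.} Return to the setting of the proposition. Write $U^\pm=\Pi_\pm U$, and write $V=V^++V^0+V^-$, with frequencies in $[\omega/2,\infty)$, $(-\omega/2,\omega/2)$ and $(-\infty,-\omega/2]$. For $\xi\ge\omega$,
\[
L^{-1}He_\xi=\sum_{j\ge0}\left(-i\nu^{-1}gD^{-1}\right)^j\left(\rme^{-g^2/(2\nu)}Q(1/\xi,ig/\nu)\,\rme^{i\xi(y+g)}\right).
\]
Every term is holomorphic on $|\im y|\le1$. On the line $\im y=1$, the last factor is bounded by $C\rme^{-3\xi/4}$. In the $L^2$ norm over a period of that line, $gD^{-1}$ has norm $O(\delta)$. Hence
\[
\sum_{\xi'\in\Lambda}\left|(L^{-1}He_\xi)_{\xi'}\right|^2\rme^{-2\xi'}\le C\rme^{-3\xi/2}.
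\]
The part of $L^{-1}He_\xi$ with frequencies below $\omega/2$ therefore has norm at most $C\rme^{\omega/2-3\xi/4}$. Summing over $\xi\ge\omega$ gives
\[
\|\Pi_{(-\infty,\omega/2)}L^{-1}HU^+\|\le C\rme^{-\omega/4}\|U\|.
\]
By conjugation, the same bound holds for $\Pi_{(-\omega/2,\infty)}L^{-1}HU^-$. Now project the identity $L^{-1}F=V+L^{-1}HU^++L^{-1}HU^-$ onto the three frequency ranges. This yields
\begin{equation}\label{eq:sep}
\|V^0\|+\|LV^++HU^+\|+\|LV^-+HU^-\|\le C\left(\|F\|+\rme^{-\omega/4}\|U\|\right).
\end{equation}

\emph{Step 3: conclusion.} Apply Step 1 to $(V^+,U^+)$ with $\alpha=\omega$. Apply it also to $(\overline{V^-},\overline{U^-})$ with $\alpha=\omega+\frac12$, noting that $-\Lambda=\alpha+\bbZ$ and that $\overline{V^-}$ has no component at this $\alpha$. By \eqref{eq:sep},
\[
\|U\|+\|V\|\le\rme^{o(\omega)}\left(|V_\omega|+\|F\|+\rme^{-\omega/4}\|U\|\right).
\]
Absorbing the last term proves \eqref{eq:key1}. Insert \eqref{eq:sep} and \eqref{eq:key1} into the estimate \eqref{eq:key2} for $(V^+,U^+)$. The additional term $\rme^{-\omega/4+o(\omega)}|V_\omega|$ is $o(1)|\rme^{i\omega\beta}V_\omega|$, which proves \eqref{eq:key2}.
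\end{proof}

\subsection{There Is an Exact Second Solution}\label{sec:exact}

Define three operators on $L^2_\omega$. The exact operator is
\[
Te_\xi=N_\xi^{-1}K(\xi+i\tilde G/\nu)\,e_\xi .
\]
The operator $T_1$ agrees with $T$ on every $e_\xi$ except $e_\omega$, where $T_1e_\omega=He_\omega$. The operator $T_0$ equals $L$ on the frequencies $|\xi|<\omega$ and $H$ on the frequencies $|\xi|\ge\omega$. Lemma~\ref{lem:op} with $r_0=\omega^{-1/8}$, Lemma~\ref{lem:symbol} and \eqref{eq:Gt} give
\begin{equation}\label{eq:close}
\|T_1-T_0\|+\|Te_\omega-Le_\omega-\lambda He_\omega\|\le\rme^{-c\omega}.
\end{equation}

The operator $T_0$ is the sum of the identity, an operator of finite rank, and an operator of norm $O(1/\omega)$. It is thus Fredholm of index zero. By \eqref{eq:key1} with $V_\omega=0$, it is invertible and $\|T_0^{-1}\|\le\rme^{o(\omega)}$. By \eqref{eq:close}, the same holds for $T_1$. Let
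\[
S=-T_1^{-1}Te_\omega,\qquad\text{so that}\qquad\|S\|\le\rme^{o(\omega)}.
\]
For fixed $\omega$, the operators $T_1^{\pm1}$ are uniformly bounded on the rectangle \eqref{eq:rect}, and each $T_1e_\xi$ is continuous in $(\tau,\delta)$. Hence $T_1$ and $T_1^{-1}$ are strongly continuous, and $S$ is continuous.

Write $S=V+U$, with frequencies $|\xi|<\omega$ and $|\xi|\ge\omega$. By \eqref{eq:close},
\[
\|L(V+e_\omega)+H(U+\lambda e_\omega)\|\le\rme^{-c\omega}.
\]
Estimate \eqref{eq:key2} now gives
\begin{equation}\label{eq:onecomplex}
S_\omega+\lambda=-\rme^{i\omega\beta+\eta},
\end{equation}
where $\eta=\eta(\tau,\delta)$ is continuous and uniformly $o(1)$.

Let $\theta=\pi$ if $\epsilon>0$, and $\theta=2\pi$ if $\epsilon<0$. By \eqref{eq:onecomplex}, $S_\omega=0$ whenever the two functions
\[
\log|\lambda|+\omega\im\beta-\re\eta,\qquad\omega\re\beta+\im\eta-\theta
\]
vanish. By \eqref{eq:lambda} and \eqref{eq:twist}, the first is $\tau+O(\omega^{1/2})$, so it has the sign of $\tau$ at $\tau=\pm\omega^{7/8}$. The second is $-\theta+o(1)$ at $\delta=0$, and $\omega^{1/4}+O(1)$ at $\delta=\omega^{-1/4}$. The Poincar\'e--Miranda theorem provides a common zero, which we fix.

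At this point $T_1S=TS$, and so $T(S+e_\omega)=0$. In particular, $TU=-T(V+e_\omega)$ is a finite sum of smooth functions. For $|\xi|>\omega$ the left side of \eqref{eq:symbol} is $1+O(1/\omega)$, so $U$ is smooth by Lemma~\ref{lem:op}. Since $1/N_\xi$ grows polynomially as $|\xi|\to\infty$, the function
\[
\sigma=\sum_{\xi\in\Lambda}\frac{(S+e_\omega)_\xi}{N_\xi}\,e_\xi
\]
is smooth, nonzero and $8\pi$-periodic. By \eqref{eq:freq}, $\Psi_\sigma(t,\tilde G(t))=0$ for all $t$. The functions $w$, $\sigma$ and $\overline\sigma$ have disjoint sets of frequencies, so they are linearly independent. Finally, $\|w-1\|_{C^2}=O(\omega^{-1/4})$. This proves Theorem~\ref{thm:scalar}. \qed

\subsection{Averaging Makes $\ell_{p,k}$ Nearly Quadratic}\label{sec:loss}

Let $1\le p\le2$, $k>1$ and $p\ne k$. We use Proposition~\ref{prop:reduce} in two settings:
\begin{enumerate}
\item[(a)] $k=2$, $n\ge2$ and $\sfM=\frac12\sfI$. Put $P(z)=(1+z^2)^{p/2}$.
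\item[(b)] $n=2$ and $\sfM(u,x')=\frac12(u+x',u-x')$. Put $P(z)=(|1+z|^k+|1-z|^k)^{p/k}$.
\end{enumerate}
In both, $P$ is even, convex and $C^1$, and $|P'(z)|\le C(1+|z|)^{p-1}$ on $\bbR$. It is holomorphic near zero, with $P''(0)>0$. Put $q=p+n-1\ge2$. In polar coordinates for $W$, the derivative $\bar\ell\,'$ is a positive multiple of the score
\begin{equation}\label{eq:psi1}
\psi_1(u)=\int_0^\infty x^{q-2}P'(u/x)\,\rme^{-x^2/2}\,\rmd x .
\end{equation}
In this subsection, constants depend on $n,p,k$.

\begin{lem}\label{lem:avg}
The score $\psi_1$ is regular on $\Sigma_1$. There are $A,\vartheta>0$ such that, on $\Sigma_1$,
\begin{align}
|\psi_1(u)-Au|&\le C|u|^{1+\vartheta}(1+|u|)^q&&\text{if }q>2,\label{eq:small1}\\
|\psi_1(u)-Au\log(1/|u|)|&\le C|u|(1+|u|)&&\text{if }q=2.\label{eq:small2}
\end{align}
Moreover, $\re\psi_1(iv)=v^{q-1}B(v)$ for $0<v\le1$, where $B$ is entire and not identically zero. If $q=2$, then $B(0)\ne0$.
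\end{lem}

\begin{proof}
\emph{Continuation.} For $u>0$,
\[
\psi_1(u)=u^{q-1}\int_0^\infty\Phi(x)\rme^{-u^2x^2/2}\,\rmd x,\qquad\Phi(x)=x^{q-2}P'(1/x).
\]
This expression is holomorphic for $|\arg u|<\pi/4$. It is $O(|u|^{q-1})$ when $u\in\Sigma_1$ and $|u|\ge2$, since then $|\arg u|\le\pi/6$.

Choose $x_0$ so that $P$ is holomorphic on $|z|\le2/x_0$. For $|\theta|\le\pi/2$, let the path $\mathcal C_\theta$ consist of $[0,x_0]$ followed by the circular arc to $x_0\rme^{-i\theta}$. Integrating along $\mathcal C_\theta$ and then along the ray of argument $-\theta$ gives a holomorphic function on $|\arg u-\theta|<\pi/4$. These functions agree on overlaps by Cauchy's theorem. Taking $\theta=\arg u$, we get
\begin{equation}\label{eq:cont}
\psi_1(u)=\int_{x_0|u|}^\infty x^{q-2}P'(u/x)\rme^{-x^2/2}\,\rmd x+u^{q-1}\int_{\mathcal C_{\arg u}}\Phi(x)\rme^{-u^2x^2/2}\,\rmd x .
\end{equation}
For $|u|\le2$ the second term is $O(|u|^{q-1})$. Substituting $P'(z)=P''(0)z+O(|z|^2)$ in the first term gives \eqref{eq:small1}, with
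\[
A=P''(0)\int_0^\infty x^{q-3}\rme^{-x^2/2}\,\rmd x,\qquad\vartheta=\min(q-2,\tfrac12),
\]
and gives \eqref{eq:small2}, with $A=P''(0)$. These bounds also show continuity at zero.

At $u=iv$ the first term of \eqref{eq:cont} is purely imaginary, because $P'$ is odd with real Taylor coefficients. Thus $\re\psi_1(iv)=v^{q-1}B(v)$, with the entire function
\[
B(v)=\sum_{j\ge0}\frac{v^{2j}}{2^jj!}\re\left(i^{q-1}\int_{\mathcal C_{\pi/2}}\Phi(x)x^{2j}\,\rmd x\right).
\]
If $q=2$, then $\Phi$ is a series in odd powers of $1/x$ on the arc. The real segment and the powers $x^{-3},x^{-5},\dots$ have real integrals and do not contribute to $B(0)$. The remaining term $P''(0)/x$ gives $B(0)=\frac\pi2P''(0)\ne0$.

\emph{The function $B$ is not zero.} Suppose that $B\equiv0$. Then $\psi_1(u)$ and $-\psi_1(-u)$ agree on the imaginary axis. By Morera's theorem, $\psi_1$ and $\bar\ell$ extend holomorphically to $|\im u|<1$, with polynomial growth.

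In setting (a), it follows that
\[
\frac{\psi_1(u)}{u}=p\int_0^\infty(u^2+x^2)^{p/2-1}x^{n-2}\rme^{-x^2/2}\,\rmd x
\]
is a holomorphic function of $u^2$ near zero. But $p<2$, so its derivatives of high order in $u^2$ diverge as $u\downarrow0$, by monotone convergence. This is a contradiction.

In setting (b), a contour shift shows that $\int\bar\ell(u)\rme^{-u^2/2+2i\xi u}\,\rmd u$ decays exponentially as $\xi\to\infty$. This integral is a positive multiple of
\[
I(\xi)=\iint\left(|x_1|^k+|x_2|^k\right)^\mu\rme^{-(x_1^2+x_2^2)/4+i\xi(x_1+x_2)}\,\rmd x_1\rmd x_2,
\]
where $\mu=p/k\in(0,2)\setminus\{1\}$. For $s_1,s_2\ge0$, the Gamma integral gives
\[
(s_1+s_2)^\mu-s_1^\mu-s_2^\mu=\frac1{\Gamma(-\mu)}\int_0^\infty(1-\rme^{-ts_1})(1-\rme^{-ts_2})\frac{\rmd t}{t^{1+\mu}}.
\]
By Fubini's theorem,
\[
I(\xi)=\frac1{\Gamma(-\mu)}\int_0^\infty h_t(\xi)^2\frac{\rmd t}{t^{1+\mu}}+O(\rme^{-\xi^2}),\qquad h_t(\xi)=\int(1-\rme^{-t|x|^k})\rme^{-x^2/4}\cos(\xi x)\,\rmd x .
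\]
Substitute $t=s\xi^k$. As $\xi\to\infty$, $\xi h_{s\xi^k}(\xi)$ tends to $-\int\rme^{-s|x|^k}\cos x\,\rmd x$, which is nonzero for large $s$. Fatou's lemma gives $\liminf\xi^{p+2}|I(\xi)|>0$, again a contradiction.
\end{proof}

We now rescale. Write $B(v)=B_0v^lB_1(v)$, with $B_0\ne0$ and $B_1(0)=1$. Let $A_s=As$ if $q>2$, and $A_s=As\log(1/s)$ if $q=2$. The score $\psi(u)=\psi_1(su)/A_s$ is regular on $\Sigma_{1/s}$ and satisfies \eqref{eq:B} with
\[
r=q+l,\qquad\rho(v)=B_1(sv),\qquad\epsilon=B_0s^{r-1}/A_s .
\]
As $s\to0$, $|\epsilon|$ has order $s^{r-2}$ if $q>2$, and order $1/\log(1/s)$ if $q=2$. In both cases $\epsilon\to0$ and eventually $R\le1/s$. The bounds \eqref{eq:small1} and \eqref{eq:small2} give \eqref{eq:A}, with $C_0$ independent of $s$. By Theorem~\ref{thm:scalar}, $\psi$ is ambiguous for all small $s$. Proposition~\ref{prop:reduce} therefore applies in settings (a) and (b).

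\subsection{The Remaining Losses}\label{sec:end}

\emph{The case $p_0<p<2$, with $k=p$ or $n=1$.} Take $\sfM=\frac12\sfI$. Then $\bar\ell\,'$ is a positive multiple of $\psi(u)=\sign(u)|u|^{p-1}$. Condition \eqref{eq:B} holds with $r=p$, $\rho=1$ and $\epsilon=\sin(\pi p/2)$. For $\frac32\le p<2$ and $\re u\ge0$, differentiation in the exponent gives $|u^{p-1}-u|\le C\epsilon(1+|u|)^2$, with $C$ absolute. Since $\epsilon\to0$ as $p\uparrow2$, Theorem~\ref{thm:scalar} and Proposition~\ref{prop:reduce} apply on an interval $p_0<p<2$.

\emph{The case $k=1$, $1<p\le2$, $n=2$.} Take $\sfM$ as in (b). Then $\bar\ell(u)=\bbE\max(|u|,|W|)^p$, and the score is, for $u>0$,
\[
\psi(u)=u^{p-1}\int_0^u\rme^{-x^2/2}\,\rmd x .
\]
Let $\nu=1$. We have $K(0)=0$ and $K'(0)>0$. On the other hand,
\[
\re\psi(iv)=\cos(\pi p/2)\,v^{p-1}\int_0^v\rme^{x^2/2}\,\rmd x\le-cv^p .
\]
Lemma~\ref{lem:contour} with $h=1$ gives $K(\xi)\le-c\xi^{-p-1}+O(\rme^{-\xi})<0$ for large $\xi$. Hence $K(\xi_0)=0$ for some $\xi_0>0$. As in \eqref{eq:cos}, the choice $w=1$, $\sigma=e_{\xi_0}$, $\tilde G=0$ shows that $\psi$ is ambiguous, and Proposition~\ref{prop:reduce} applies.

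\emph{Higher dimensions and $p>2$.} Suppose that the prior is supported on a coordinate subspace. Setting the other coordinates of an action to zero strictly decreases the loss, unless they were zero already. Thus every example in a lower dimension is also an example in $\bbR^n$. The planar examples cover the remaining cases of (i) with $p\le2$. For $p>2$, use the densities \eqref{eq:cos} of \cite{scalar} on a coordinate line, with $|\rho|$ small enough for strong log-concavity. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
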